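\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\wS}{\widetilde{S}}
\newcommand{\con}{\mathsf{con}}
\newcommand{\dfn}{\mathsf{def}}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{defi}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\begin{document}

\title{Soft constraint abstraction that keeps\\ at least one optimal solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Ying proved that a mapping between c-semirings that respects $\zero$ and $\one$ preserves all optimal solutions of every soft constraint problem if and only if it is an order-reflecting homomorphism. We remove the assumption on $\zero$ and $\one$, and we characterize the mappings that keep \emph{at least one} optimal solution of every problem. They are exactly those that never reverse a strict inequality between two sums of products of equal length. For finite c-semirings this can be decided in cubic time.

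For a surjective mapping, keeping one optimal solution already forces a homomorphism, provided the target satisfies $p^2<pq<q^2$ whenever $q$ covers $p$. The fuzzy, probabilistic and weighted semirings and their Cartesian products satisfy this condition. Among divisible targets the condition is also necessary for that conclusion.

\vskip 2mm
\noindent{\it Keywords}: Abstraction; Soft constraint satisfaction; Optimal solution; Semiring homomorphism; Reversal-free mapping.
\end{abstract}

\section{Introduction}

In a soft constraint problem, each constraint grades the assignments to its variables, and the task is to find an assignment whose combined grade cannot be improved. Bistarelli, Montanari and Rossi \cite{BMR97} take the grades from a c-semiring. Their framework covers classical, fuzzy, probabilistic and weighted constraints, and it allows the grades to be partially ordered.

A mapping $\alpha:S\to\wS$ between c-semirings turns a concrete problem $P$ over $S$ into an abstract problem $\alpha(P)$ over $\wS$, which may be easier to solve. One then looks for an optimal solution of $P$ among those of $\alpha(P)$. Write $\Opt(P)$ for the set of optimal solutions of $P$. The search can find all of them precisely when
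\begin{equation}\label{eq:all}
\Opt(P)\subseteq\Opt(\alpha(P)),
\end{equation}
and it can find one of them precisely when
\begin{equation}\label{eq:one}
\Opt(P)\cap\Opt(\alpha(P))\neq\varnothing .
\end{equation}
Which mappings guarantee these properties for every $P$?

Bistarelli, Codognet and Rossi \cite{BCR02} gave a sufficient condition for \eqref{eq:all}. Li and Ying \cite[Theorem~4.1]{LY08} proved that a mapping with $\alpha(\zero)=\zero$ and $\alpha(\one)=\one$ satisfies \eqref{eq:all} for every $P$ if and only if it is an order-reflecting homomorphism. They also observed that finding some optimal solutions is often enough, and showed that every homomorphism satisfies \eqref{eq:one} \cite[Theorem~5.1]{LY08}. They gave no necessary condition for \eqref{eq:one}. A failure of \eqref{eq:all} is always witnessed by two tuples, and their proof rests on this. A failure of \eqref{eq:one}, in contrast, may come from a long cycle of tuples, each beaten by the next in one of the two problems.

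Our main result (Theorem~\ref{thm:main}) is that an arbitrary mapping between c-semirings satisfies \eqref{eq:one} for every $P$ if and only if it is \emph{reversal-free}. This means that there are no elements $u_{ij},v_{ij}\in S$ with
\begin{equation}\label{eq:rev}
\sum_{i=1}^n\prod_{j=1}^m u_{ij}<\sum_{i=1}^n\prod_{j=1}^m v_{ij}
\quad\text{and}\quad
\sum_{i=1}^n\prod_{j=1}^m\alpha(u_{ij})>\sum_{i=1}^n\prod_{j=1}^m\alpha(v_{ij}).
\end{equation}
The proof uses the sum operation to reduce any cycle to one of length two, and it applies to any number of abstractions at once (Theorem~\ref{thm:family}). We also prove the following.
\begin{itemize}
\item The characterization of \eqref{eq:all} extends to mappings with no assumption on $\alpha(\zero)$ or $\alpha(\one)$ (Theorem~\ref{thm:all}).
\item Suppose that $\alpha$ is surjective and that $p^2<pq<q^2$ whenever $q$ covers $p$ in $\wS$. Then \eqref{eq:one} holds for every $P$ if and only if $\alpha$ is a homomorphism (Theorem~\ref{thm:rigid}). For these mappings, the equations that Li and Ying derive from the survival of all optimal solutions follow from the survival of one. Among divisible targets, the condition on $\wS$ cannot be weakened (Theorem~\ref{thm:sharp}).
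\item For a reversal-free mapping, a tie-breaking rule that depends only on $\alpha$ and the number of constraints selects a concrete optimal solution from the abstract ones (Corollary~\ref{cor:select}). For finite c-semirings, the property can be decided and the rule computed in cubic time (Theorem~\ref{thm:finite}).
\end{itemize}

Section~2 recalls the framework, and Section~3 describes the values that a tuple can take before and after translation. Section~4 characterizes both kinds of preservation. Section~5 examines when the weaker kind forces a homomorphism, and Section~6 deals with computation. Related work and conclusions follow in Sections~7 and~8.

\section{Semiring constraint satisfaction problems}

The definitions in this section are those of \cite{BMR97,LY08}.

\subsection{c-semirings}

\begin{defi}[c-semiring]
A \emph{c-semiring} is a commutative semiring $\langle S,+,\times,\zero,\one\rangle$ in which $a+a=a$ and $a+\one=\one$ for all $a\in S$. It is ordered by $a\leq b$ iff $a+b=b$.
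\end{defi}

We write $ab$ for $a\times b$ and use the same symbols in all semirings. The sum is the least upper bound, the product is monotonic, and $\zero\leq ab\leq a\leq\one$. Cartesian products and subsemirings of c-semirings are c-semirings, with the componentwise and the induced order respectively. We say that $q$ \emph{covers} $p$ if $p<q$ and no element lies strictly between them.

\begin{ex}
The fuzzy semiring is $\langle[0,1],\max,\min,0,1\rangle$, and the probabilistic semiring is $\langle[0,1],\max,\cdot,0,1\rangle$. The weighted semiring is $W=\langle\mathbb{N}\cup\{\infty\},\min,+,\infty,0\rangle$, or its analogue with nonnegative real costs. Its order is the reverse of the numerical one.
\end{ex}

\subsection{Mappings between c-semirings}

\begin{defi}
A mapping $\alpha:S\to\wS$ is \emph{normal} if $\alpha(\zero)=\zero$ and $\alpha(\one)=\one$. It is a \emph{homomorphism} if it is normal and preserves sums and products. It is \emph{order-reflecting} if $\alpha(a)<\alpha(b)$ implies $a<b$.
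\end{defi}

Mappings are not assumed to be normal or monotonic unless we say so.

\subsection{Soft constraints}

\begin{defi}[problem]
Let $D$ be a nonempty finite domain. A \emph{constraint} over $S$ is a pair $\langle\dfn_j,\con_j\rangle$, where the \emph{type} $\con_j$ is a finite set of variables and $\dfn_j:D^{\con_j}\to S$. A \emph{problem} $P=\langle C,\con\rangle$ over $S$ consists of a set $C$ of $m\geq1$ constraints with distinct types and a finite set $\con$ of variables. The \emph{tuples} of $P$ are the elements of $D^{\con}$.
\end{defi}

\begin{defi}[optimal solution]
The value of a tuple $t$ in $P$ is
\begin{equation}\label{eq:sol}
\Sol(P)(t)=\sum_{t'}\prod_{j=1}^m\dfn_j(t'|_{\con_j}),
\end{equation}
where $t'$ runs over the extensions of $t$ to $\con\cup\con_1\cup\dots\cup\con_m$. The tuple is an \emph{optimal solution} if no tuple has a strictly greater value.
\end{defi}

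Statements about every problem range over all finite domains and all sets of variables. Excluding $m=0$ loses nothing, since all tuples are then optimal.

\section{Translations and profiles}

\begin{defi}[translation \cite{LY08}]
Given $\alpha:S\to\wS$ and a problem $P$ over $S$, the problem $\alpha(P)$ over $\wS$ is obtained by replacing each $\dfn_j$ with $\alpha\circ\dfn_j$.
\end{defi}

If $\alpha(\one)\neq\one$, a constraint with constant value $\one$ has a nontrivial translation. We therefore do not identify problems that differ in such constraints.

It is convenient to treat several translations together. Let $A=(\alpha_l:S\to S_l)_{l\in L}$ be a nonempty family of mappings between c-semirings.

\begin{defi}[profile]
The \emph{profile} of a tuple $t$ of $P$ is the vector $(\Sol(\alpha_l(P))(t))_{l\in L}$. For $m\geq1$, let $R_m(A)\subseteq\prod_{l}S_l$ be the set of all vectors
\[
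\Bigl(\sum_{i=1}^n\prod_{j=1}^m\alpha_l(u_{ij})\Bigr)_{l\in L},
\qquad n\geq1,\quad u_{ij}\in S.
\]
\end{defi}

Stacking two matrices $(u_{ij})$ shows that $R_m(A)$ is closed under sums. Call $P$ a \emph{two-tuple problem} if $|D|=2$ and $|\con|=1$. The next lemma adapts the construction in \cite[Lemma~4.1]{LY08}. It replaces the padding by $\zero$ used there with repetition, and so does not need normality.

\begin{lem}\label{lem:real}
In a problem with $m$ constraints, every profile lies in $R_m(A)$. Conversely, any $x,y\in R_m(A)$ are the profiles of the two tuples of some two-tuple problem with $m$ constraints.
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:sol}. For the second, let the matrices $(u_{ij})$ and $(v_{ij})$ represent $x$ and $y$, and let $D=\{0,1\}$. Repeating a row does not change the vector represented. So we may assume that the rows of both matrices are indexed by $D^k$ for some $k$.

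Take variables $X,Y_1,\dots,Y_k,Z_1,\dots,Z_m$, and put $\con=\{X\}$. The $j$-th constraint has type $\{X,Y_1,\dots,Y_k,Z_j\}$, so the types are distinct. When $(Y_1,\dots,Y_k)=i$, its value is $u_{ij}$ if $X=0$ and $v_{ij}$ if $X=1$, regardless of $Z_j$. In $\alpha_l(P)$, the value of the tuple $X=0$ is the sum of the products $\prod_j\alpha_l(u_{ij})$, each taken $2^m$ times. By idempotence this is $x_l$. In the same way, the tuple $X=1$ has value $y_l$.
\end{proof}

For a single mapping $\alpha:S\to\wS$ we use the family $(\mathrm{id}_S,\alpha)$ and write $R_m(\alpha)\subseteq S\times\wS$. A profile is then a pair consisting of a concrete and an abstract value.

Suppose $\alpha$ is normal. Adding a column of $\one$'s shows that $R_m(\alpha)\subseteq R_{m+1}(\alpha)$. By distributivity,
\[
R(\alpha)=\bigcup_{m\geq1}R_m(\alpha)
\]
is the subsemiring of $S\times\wS$ generated by the graph of $\alpha$. It equals the graph if and only if $\alpha$ is a homomorphism.

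\section{Mappings preserving all or some optimal solutions}

\begin{defi}
A mapping $\alpha:S\to\wS$ \emph{preserves optimal solutions} if \eqref{eq:all} holds for every problem $P$ over $S$. It \emph{weakly preserves optimal solutions} if \eqref{eq:one} holds for every problem $P$ over $S$.
\end{defi}

Since $\Opt(P)$ is never empty, the first property implies the second.

\subsection{Preserving all optimal solutions}

For normal mappings, the following statement is exactly \cite[Theorem~4.1]{LY08}. The device of comparing two abstract values with their sum comes from \cite[Lemma~4.3]{LY08}.

\begin{thm}\label{thm:all}
Let $\alpha:S\to\wS$ be any mapping between c-semirings, and put $e=\alpha(\one)$. Then $\alpha$ preserves optimal solutions if and only if
\begin{itemize}
\item[(a)] $\alpha(a)+\alpha(b)=\alpha(a+b)$ for all $a,b\in S$;
\item[(b)] $\alpha(a)\alpha(b)=e\,\alpha(ab)$ for all $a,b\in S$; and
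\item[(c)] the mapping $a\mapsto e^k\alpha(a)$ is order-reflecting for every $k\geq0$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (a)--(c). By (b) and induction, $\prod_{j=1}^m\alpha(u_j)=e^{m-1}\alpha(\prod_{j=1}^m u_j)$. Together with (a), this gives
\[
\Sol(\alpha(P))(t)=e^{m-1}\alpha(\Sol(P)(t))
\]
for every problem $P$ with $m$ constraints. By (c), a tuple that is not optimal in $\alpha(P)$ is not optimal in $P$.

Conversely, assume that $\alpha$ preserves optimal solutions. Applying this to the problems of Lemma~\ref{lem:real}, we obtain
\begin{equation}\label{eq:reflect}
(a,p),(b,q)\in R_m(\alpha)\ \text{ and }\ p<q\quad\Longrightarrow\quad a<b.
\end{equation}
If $(a,p)$ and $(a,q)$ lie in $R_m(\alpha)$, then so does $(a,p+q)$, and \eqref{eq:reflect} forces $p=p+q=q$. The row $(a,\one,\dots,\one)$ shows that $(a,e^{m-1}\alpha(a))\in R_m(\alpha)$. Hence $R_m(\alpha)$ is the graph of $a\mapsto e^{m-1}\alpha(a)$, and \eqref{eq:reflect} gives (c). Finally, (a) and (b) hold because $(a+b,\alpha(a)+\alpha(b))\in R_1(\alpha)$ and $(ab,\alpha(a)\alpha(b))\in R_2(\alpha)$.
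\end{proof}

For instance, the change of costs $c\mapsto 2c+1$ on $W$ satisfies (a)--(c), although it preserves neither the unit nor products.

\subsection{Preserving at least one optimal solution}

For $x,y\in\prod_{l\in L}S_l$, write $x<_l y$ if $x_l<y_l$.

\begin{defi}[cycle and reversal]
A \emph{cycle} of length $n$ in a set $R\subseteq\prod_lS_l$ is a sequence $(x^{(i)})_{i\in\mathbb{Z}/n\mathbb{Z}}$ in $R$ such that for each $i$ there is an $l\in L$ with $x^{(i)}<_l x^{(i+1)}$. A \emph{reversal} is a cycle of length two. A mapping $\alpha$ is \emph{reversal-free} if no $R_m(\alpha)$ contains a reversal.
\end{defi}

A reversal in $S\times\wS$ consists of pairs $(a,p)$ and $(b,q)$ with $a<b$ and $q<p$. Since rows may be repeated, $\alpha$ is reversal-free exactly when \eqref{eq:rev} never occurs. For normal $\alpha$, this says that $R(\alpha)$ contains no reversal. For any $\alpha$, it suffices that the graph of $\alpha$ lie in some subsemiring of $S\times\wS$ without reversals.

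The following lemma is the key step.

\begin{lem}\label{lem:cycle}
Let $R\subseteq\prod_{l\in L}S_l$ be closed under sums. If $R$ contains a cycle, then it contains a reversal.
\end{lem}

\begin{proof}
Let $n$ be the least length of a cycle in $R$. There is no cycle of length one, so suppose that $n\geq3$. We claim that whenever $(x^{(i)})$ is a cycle of length $n$ in $R$, the elements
\[
y^{(i)}=x^{(i)}+x^{(i+1)}\in R
\]
again form a cycle of length $n$.

Fix $i$, and choose $l$ with $x^{(i)}<_l x^{(i+1)}$. Then
\[
y^{(i)}_l=x^{(i+1)}_l\leq x^{(i+1)}_l+x^{(i+2)}_l=y^{(i+1)}_l .
\]
Suppose that equality holds, that is, $x^{(i+2)}_l\leq x^{(i+1)}_l$. There are two cases.
\begin{itemize}
\item If $x^{(i+2)}_l<x^{(i+1)}_l$, then $x^{(i+1)}$ and $x^{(i+2)}$ form a cycle of length two.
\item If $x^{(i+2)}_l=x^{(i+1)}_l$, then $x^{(i)}<_l x^{(i+2)}$, and deleting $x^{(i+1)}$ leaves a cycle of length $n-1$.
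\end{itemize}
Both contradict the choice of $n$. Hence $y^{(i)}<_l y^{(i+1)}$, which proves the claim.

Applying the claim $r$ times and using idempotence, we obtain a cycle whose $i$-th term is $x^{(i)}+x^{(i+1)}+\dots+x^{(i+r)}$. For $r=n-1$ all these terms are equal, which is impossible in a cycle. Therefore $n=2$.
\end{proof}

\begin{thm}\label{thm:family}
For a nonempty family $A=(\alpha_l:S\to S_l)_{l\in L}$ of mappings between c-semirings, the following are equivalent.
\begin{itemize}
\item[(1)] $\bigcap_{l\in L}\Opt(\alpha_l(P))\neq\varnothing$ for every problem $P$ over $S$.
\item[(2)] $\Opt(\alpha_k(P))\cap\Opt(\alpha_l(P))\neq\varnothing$ for all $k,l\in L$ and every two-tuple problem $P$ over $S$.
\item[(3)] No $R_m(A)$ contains a reversal.
\item[(4)] Each $R_m(A)$ has a strict total order $\prec_m$ such that $x\prec_m y$ whenever $x<_l y$ for some $l\in L$.
\end{itemize}
\end{thm}

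\begin{proof}
Clearly (1) implies (2).

Suppose (3) fails, say $x<_k y$ and $y<_l x$ in $R_m(A)$. Lemma~\ref{lem:real} gives a two-tuple problem $P$ whose tuples $t_x,t_y$ have profiles $x,y$. Then $\Opt(\alpha_k(P))=\{t_y\}$ and $\Opt(\alpha_l(P))=\{t_x\}$, so (2) fails.

Assume (3). By Lemma~\ref{lem:cycle}, $R_m(A)$ contains no cycle. The transitive closure of the union of the relations $<_l$ on $R_m(A)$ is therefore a strict partial order. Every strict partial order extends to a strict total order \cite{Szp30}, which gives (4).

Assume (4), and let $P$ have $m$ constraints. It has finitely many tuples, and their profiles lie in $R_m(A)$. A tuple whose profile is $\prec_m$-greatest among these is optimal in every $\alpha_l(P)$. This gives (1).
\end{proof}

Our main result is the case of a concrete problem and one abstraction.

\begin{thm}\label{thm:main}
For any mapping $\alpha:S\to\wS$ between c-semirings, the following are equivalent.
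\begin{itemize}
\item[(1)] $\alpha$ weakly preserves optimal solutions.
\item[(2)] $\Opt(P)\cap\Opt(\alpha(P))\neq\varnothing$ for every two-tuple problem $P$ over $S$.
\item[(3)] $\alpha$ is reversal-free.
\end{itemize}
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:family} to the family $(\mathrm{id}_S,\alpha)$.
\end{proof}

We give three examples. The first applies the criterion to a natural class of abstractions.

\begin{ex}[merging elements of a set]\label{ex:sets}
Let $f:X\to Y$ be a surjection of finite sets. Regard $2^X$ and $2^Y$ as c-semirings with sum $\cup$ and product $\cap$, and let $\alpha(U)=f(U)$. This is a homomorphism only if $f$ is injective. We show that it weakly preserves optimal solutions if and only if \emph{at most one fibre of $f$ has more than one point}.

Suppose $b\neq b'$ have image $y$, and $c\neq c'$ have image $z\neq y$. The expression $(\{b\}\cap\{b'\})\cup\{c\}$ puts $(\{c\},\{y,z\})$ in $R(\alpha)$. This pair forms a reversal with $(\{c,c'\},\{z\})$.

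Suppose instead that every point other than $y_0$ has exactly one preimage. Then the pairs $(U,V)$ with $f(U)\subseteq V\subseteq f(U)\cup\{y_0\}$ form a subsemiring that contains the graph of $\alpha$. Assume that two of them satisfy $U\subsetneq U'$ and $V'\subsetneq V$. From $V\subseteq f(U)\cup\{y_0\}\subseteq V'\cup\{y_0\}$ we get $V'=V\setminus\{y_0\}$. Hence $f(U')\subseteq f(U)\setminus\{y_0\}$, and uniqueness of preimages gives $U'\subseteq U$, a contradiction.
\end{ex}

The second example shows that the reduction to two tuples depends on projection, that is, on the sum in \eqref{eq:sol}.

\begin{ex}\label{ex:four}
Let $S$ and $\wS$ both have the elements $\zero,a,b,c,d,h,\one$, with $\zero<a,b,c,d<h<\one$. The only further comparabilities are $a<b$ and $c<d$ in $S$, and $b<c$ and $d<a$ in $\wS$. In both, the sum is the least upper bound, $\one$ is the unit, and any product of two elements other than $\one$ is $\zero$. Distributivity holds because a sum of elements other than $\one$ is never $\one$.

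Let $\alpha$ be the identity mapping. It preserves products. So in a problem where $\con$ contains all variables, every profile has the form $(u,u)$, and no two such pairs form a reversal. Yet a single unary constraint with the four values $a,b,c,d$ violates \eqref{eq:one}: the optimal values are $b,d$ in $S$ and $a,c$ in $\wS$. The reversal promised by Lemma~\ref{lem:cycle} appears only after summing:
\[
(a,a)+(b,b)=(b,h),\qquad (b,b)+(c,c)=(h,c).
\]
\end{ex}

The third example shows that no fixed bound on $m$ in \eqref{eq:rev} suffices, even for normal mappings from $W$ to itself.

\begin{ex}\label{ex:long}
We use ordinary arithmetic and the numerical order here. Fix $K\geq1$. Let $\alpha:W\to W$ fix the costs $0$ and $\infty$ and send every other cost $c$ to $Kc+1$. Each $(c,c')\in R_m(\alpha)$ satisfies $Kc\leq c'\leq Kc+m$. If $m\leq K$ and $(c,c'),(d,d')\in R_m(\alpha)$ with $c<d$, then $c'\leq Kc+K\leq Kd\leq d'$. So there is no reversal for $m\leq K$. For $m=K+2$, the pairs $(m,(K+1)m)$ and $(m+1,K(m+1)+1)$ form a reversal in $R_m(\alpha)$.
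\end{ex}

\section{Weak preservation and semiring homomorphisms}

An abstraction usually maps onto its target, as the Galois insertions of \cite{BCR02} always do. In this section we ask for which targets a surjection that weakly preserves optimal solutions must be a homomorphism.

\begin{defi}[cover-strict]
A c-semiring is \emph{cover-strict} if $p^2<pq<q^2$ whenever $q$ covers $p$.
\end{defi}

\begin{ex}\label{ex:strict}
The following c-semirings are cover-strict.
\begin{itemize}
\item[(i)] All densely ordered ones, since they have no covers. These include the fuzzy and probabilistic semirings and the weighted semiring with real costs.
\item[(ii)] All those with more than two elements in which $a<b$ and $c\neq\zero$ imply $ac<bc$. These include $W$. For $p\neq\zero$ the two inequalities are immediate. No $q$ covers $\zero$, because $\zero<qr<q$ whenever $q\neq\zero$ and $\zero<r<\one$.
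\item[(iii)] All Cartesian products of cover-strict c-semirings. If $q$ covers $p$ in a product, then they differ in exactly one coordinate, and they form a cover there.
\end{itemize}
\end{ex}

\begin{lem}\label{lem:between}
Let $\alpha:S\to\wS$ be surjective and reversal-free. Then $\alpha$ is normal. Moreover, if $(a,p),(a,q)\in R(\alpha)$ and $p<s<q$, then $s=\alpha(a)$.
\end{lem}

\begin{proof}
Choose $c$ with $\alpha(c)=\one$. If $\alpha(\one)\neq\one$, then $c<\one$ and $\alpha(\one)<\alpha(c)$, which is a reversal in $R_1(\alpha)$. The dual argument gives $\alpha(\zero)=\zero$.

For the second claim, choose $b$ with $\alpha(b)=s$. Then $R(\alpha)$ contains $(b,s)$ and $(a,p)+(b,s)=(a+b,s)$. If $a<a+b$, then $(a,q)$ and $(a+b,s)$ form a reversal. Hence $b\leq a$. If $b<a$, then $(b,s)$ and $(a,p)$ form a reversal. Hence $b=a$.
\end{proof}

\begin{thm}\label{thm:rigid}
Let $S$ be any c-semiring, let $\wS$ be cover-strict, and let $\alpha:S\to\wS$ be surjective. Then $\alpha$ weakly preserves optimal solutions if and only if it is a homomorphism.
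\end{thm}

\begin{proof}
If $\alpha$ is a homomorphism, then $R(\alpha)$ is the graph of a monotonic mapping. It contains no reversal, so Theorem~\ref{thm:main} applies. This direction also follows from \cite[Theorem~5.1]{LY08}.

Conversely, suppose that $\alpha$ weakly preserves optimal solutions but is not a homomorphism. By Theorem~\ref{thm:main} and Lemma~\ref{lem:between}, it is reversal-free and normal. Since $R(\alpha)$ is larger than the graph of $\alpha$, it contains two distinct pairs with the same first coordinate. Taking their sum and a suitable one of the two, we obtain $(a,p),(a,q)\in R(\alpha)$ with $p<q$.

We may assume that $q$ covers $p$. Otherwise, by Lemma~\ref{lem:between}, $\alpha(a)$ is the only element strictly between them, and we replace $q$ by $\alpha(a)$.

Now $(a^2,p^2),(a^2,q^2)\in R(\alpha)$ and $p^2<pq<q^2$. By Lemma~\ref{lem:between}, $pq$ is the only element strictly between $p^2$ and $q^2$. So $pq$ covers $p^2$, and $q^2$ covers $pq$. Applying cover-strictness to these two covers gives
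\[
p^4<p^3q<p^2q^2<pq^3<q^4 .
\]
But $(a^4,p^4),(a^4,q^4)\in R(\alpha)$, so Lemma~\ref{lem:between} allows at most one element strictly between $p^4$ and $q^4$. This is a contradiction.
\end{proof}

\begin{cor}\label{cor:oneall}
Let $\alpha:S\to\wS$ be surjective, with $\wS$ cover-strict. Suppose that $S$ is totally ordered or that $\alpha$ is order-reflecting. If $\alpha$ keeps one optimal solution of every problem, then it keeps all of them.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:rigid}, $\alpha$ is a homomorphism, and hence monotonic. A monotonic mapping on a totally ordered set is order-reflecting, since $\alpha(a)<\alpha(b)$ excludes $b\leq a$. So Theorem~\ref{thm:all} applies in both cases.
\end{proof}

Surjectivity cannot be dropped from either statement.

\begin{ex}\label{ex:lex}
Let $S$ be the chain $\zero<h<\one$ with the minimum as product. Let $\alpha:S\to W$ send $\zero,h,\one$ to the costs $\infty,1,0$. Then
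\[
R(\alpha)=\{(\zero,\infty),(\one,0)\}\cup\{(h,c):1\leq c<\infty\}.
\]
This set contains no reversal and is not the graph of a mapping. So $\alpha$ weakly preserves optimal solutions without being a homomorphism. It is the simplest case of the lexicographic refinement of fuzzy constraints \cite{FLS93}.
\end{ex}

We next show that cover-strictness is the exact condition within a broad class of targets. A c-semiring is \emph{divisible} (invertible, in the terminology of \cite{BG06}) if $a\leq b$ implies $a=bc$ for some $c$. This class contains all c-semirings with an idempotent product and all fair valuation structures \cite{CS04}, and it is closed under Cartesian products.

\begin{thm}\label{thm:sharp}
For a divisible c-semiring $\wS$, the following are equivalent.
\begin{itemize}
\item[(1)] $\wS$ is cover-strict.
\item[(2)] Every surjection from a c-semiring onto $\wS$ that weakly preserves optimal solutions is a homomorphism.
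\end{itemize}
\end{thm}

\begin{proof}
Theorem~\ref{thm:rigid} shows that (1) implies (2). Suppose that (1) fails. By Theorem~\ref{thm:main}, it is enough to construct a reversal-free surjection onto $\wS$ that is not a homomorphism.

There are $p,q$ such that $q$ covers $p$, and $p^2=pq$ or $pq=q^2$. Write $p=qw$. Multiplying the second equation by $w$ gives the first, so $p^2=pq$ in either case. Put
\[
T=\{(s+rp,\ s+rq):r,s\in\wS\}\subseteq\wS\times\wS .
\]
This set contains $(p,q)$ and the diagonal $\Delta$, and it is closed under sums. It is also closed under products, since for both $z=p$ and $z=q$ we have
\[
(s+rz)(s'+r'z)=ss'+(sr'+s'r+rr'q)z .
\]
Thus $T$ is a c-semiring.

Let $(x,y)=(s+rp,s+rq)\in T$. Then $x\leq y$, and we claim that
\begin{equation}\label{eq:thin}
x\leq z\leq y\quad\Longrightarrow\quad z\in\{x,y\}.
\end{equation}
Indeed, write $z=yv$. Since $sv\leq s$, we have $z=x+yv=s+r(p+qv)$. Since $p\leq p+qv\leq q$, the element $p+qv$ is $p$ or $q$. This proves \eqref{eq:thin}.

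\emph{Case 1: $T\neq\Delta\cup\{(p,q)\}$.} Define $\alpha:T\to\wS$ by $\alpha(p,q)=p$, and $\alpha(x,y)=y$ for all other pairs. It is surjective because $\Delta\subseteq T$. Take a pair $(x_0,y_0)=(s,s)+(r,r)(p,q)$ outside $\Delta\cup\{(p,q)\}$. If $\alpha$ were a homomorphism, it would send this pair to $s+rp=x_0$. In fact it sends it to $y_0\neq x_0$.

The graph of $\alpha$ lies in the subsemiring
\[
\{((x,y),z)\in T\times\wS: x\leq z\leq y\}.
\]
Suppose two of its elements satisfy $(x,y)<(x',y')$ and $z'<z$. Then
\[
x\leq x'\leq z'<z\leq y\leq y' .
\]
By \eqref{eq:thin}, both $(x,y)$ and $(x',y')$ equal $(z',z)$, a contradiction. So $\alpha$ is reversal-free.

\emph{Case 2: $T=\Delta\cup\{(p,q)\}$.} Let $E=T\cup\{(q,p)\}$. This is an equivalence relation whose only nontrivial class is $\{p,q\}$. It contains $(r+p,r+q)$ and $(rp,rq)$ for every $r$. So it is a congruence, and hence a subsemiring of $\wS\times\wS$. Let $\alpha:E\to\wS$ send a pair to the smaller of its coordinates. This mapping is surjective. It is not a homomorphism, since it sends $(p,q)$ and $(q,p)$ to $p$ and their sum to $q$.

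The graph of $\alpha$ lies in the subsemiring
\[
\{((x,y),z)\in E\times\wS:(x,z)\in E,\ z\leq x,\ z\leq y\}.
\]
Suppose two of its elements satisfy $(x,y)<(x',y')$ and $z'<z$. Then $z'<x\leq x'$ and $z'<y\leq y'$. As $z',x',y'$ lie in one class of $E$, we get $z'=p$ and $x'=y'=q$. Since $q$ covers $p$, also $x=y=q$. This contradicts $(x,y)<(x',y')$, so $\alpha$ is reversal-free.
\end{proof}

\section{Computing with reversal-free mappings}

Property \eqref{eq:one} says that some abstract optimal solution is also optimal in $P$, but it does not say which one. Theorem~\ref{thm:family} gives a rule for finding one without inspecting any tuple outside $\Opt(\alpha(P))$.

\begin{cor}\label{cor:select}
Let $\alpha$ be reversal-free, and fix orders $\prec_m$ on the sets $R_m(\alpha)$ as in Theorem~\ref{thm:family}(4). Let $P$ have $m$ constraints. Then any tuple whose profile is $\prec_m$-greatest among the tuples of $\Opt(\alpha(P))$ is optimal in $P$.
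\end{cor}

\begin{proof}
A tuple $t^*$ whose profile is greatest among all tuples is optimal in both $P$ and $\alpha(P)$. So the selected tuple has the same profile as $t^*$, and in particular the same value in $P$.
\end{proof}

No finite c-semiring with $\zero\neq\one$ is cover-strict, because some element covers $\zero$. When both semirings are finite, however, the criterion of Theorem~\ref{thm:main} can be tested directly. For the rest of this section, let $S$ and $\wS$ be finite, and put $N=|S|+|\wS|$.

\begin{lem}\label{lem:size}
If $R\subseteq S\times\wS$ is closed under sums and contains no reversal, then $|R|\leq N$.
\end{lem}

\begin{proof}
Let $(a,p)\in R$. Let $(a,q)$ be the sum of all elements of $R$ with first coordinate $a$, and let $(b,p)$ be the sum of all those with second coordinate $p$. If $p<q$ and $a<b$, these two pairs form a reversal. So $(a,p)$ is the greatest element of $R$ with its first coordinate, or the greatest with its second. There are at most $|S|+|\wS|$ such elements.
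\end{proof}

\begin{lem}\label{lem:stable}
For every $\alpha:S\to\wS$ and every $m\geq N$, we have $R_m(\alpha)\subseteq R_{m-1}(\alpha)$.
\end{lem}

\begin{proof}
Let $g_1,\dots,g_m$ belong to the graph of $\alpha$. The partial products $g_1\geq g_1g_2\geq\dots\geq g_1\cdots g_m$ descend in $m-1\geq N-1$ steps. A chain in $S\times\wS$ has at most $N-2$ strict steps. So two consecutive partial products agree, and one factor can be deleted without changing the product. Apply this to each summand of an element of $R_m(\alpha)$.
\end{proof}

\begin{thm}\label{thm:finite}
Let the finite c-semirings $S,\wS$ and the mapping $\alpha:S\to\wS$ be given by tables, with lookups at unit cost. Whether $\alpha$ weakly preserves optimal solutions can be decided in time $O(N^3)$, and in time $O(N^2)$ if $\alpha$ is normal. If it does, suitable orders $\prec_m$ for all $m$ are obtained within the same bound. If it does not, then \eqref{eq:one} fails for a two-tuple problem with fewer than $N$ constraints.
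\end{thm}

\begin{proof}
By Theorem~\ref{thm:main} and Lemma~\ref{lem:stable}, it suffices to look for reversals in $R_m(\alpha)$ for $m\leq N-1$. The last assertion then follows from Lemma~\ref{lem:real}.

Let $G$ be the graph of $\alpha$. The set $R_1(\alpha)$ is the closure of $G$ under sums. The set $R_{m+1}(\alpha)$ is the closure under sums of $\{xg:x\in R_m(\alpha),\,g\in G\}$. We compute each closure by combining every new element with all elements found so far, recording membership in a table indexed by $S\times\wS$. If more than $N$ elements appear, we stop and answer no, as Lemma~\ref{lem:size} permits. Each closure therefore takes time $O(N^2)$.

Testing all pairs of a closure for a reversal also takes time $O(N^2)$. If there is none, then by Lemma~\ref{lem:cycle} there is no cycle, and a topological sort yields $\prec_m$ in time $O(N^2)$. For $m\geq N$ we use the restriction of $\prec_{N-1}$. The total time is $O(N^3)$.

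If $\alpha$ is normal, a single closure of $G$ under both sums and products, with the same stopping rule, computes $R(\alpha)$ or rejects. One test and one sort then serve for all $m$.
\end{proof}

\section{Related work}

\subsection{Homomorphism-based abstraction}

The closest work is that of Li and Ying \cite{LY08}. The sets $R_m(\alpha)$ repackage the sums of products in their Lemma~4.1, and Theorem~\ref{thm:all} extends their Theorem~4.1 by essentially their method. The new ingredients here are Lemma~\ref{lem:cycle}, which makes weak preservation a condition on two tuples, and the analysis of reversal-free mappings in Sections~5 and~6.

Their Theorem~5.1 shows that, under a homomorphism, each abstract optimal value is attained by a tuple that is optimal in both problems. Theorem~\ref{thm:rigid} gives a converse for surjections onto cover-strict targets, and it needs only one such tuple per problem.

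They also consider quasi-homomorphisms, which are normal, preserve sums and satisfy $\alpha(ab)\leq\alpha(a)\alpha(b)$. All mappings in Example~\ref{ex:sets} are of this kind, so a quasi-homomorphism may or may not weakly preserve optimal solutions. Their Soft Problem~4, a counterexample to \cite[Theorem~29]{BCR02}, uses the instance of Example~\ref{ex:sets} that merges two of three points. Our example shows that this mapping nevertheless keeps an optimal solution of every problem.

\subsection{Other abstraction schemes}

Bistarelli, Codognet and Rossi \cite{BCR02} base abstraction on Galois insertions. These are surjective, so Theorem~\ref{thm:rigid} applies to all of them that have a cover-strict target. De Givry, Verfaillie and Schiex \cite{GVS97} use aggregation compatible mappings between totally ordered structures, which Li and Ying identify with homomorphisms \cite[Theorem~6.1]{LY08}. Corollary~\ref{cor:oneall} shows that, for surjections from a totally ordered semiring onto a cover-strict one, asking for just one optimal solution admits no further mappings.

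Guan, Li and Kohlas \cite{GLK15} study mappings that preserve optimal solutions in the wider setting of semiring-induced valuation algebras. As far as we know they do not characterize \eqref{eq:one}, but we have not been able to compare their statements with ours in detail. Guan \cite{Guan26} treats a different question in that setting, namely when an isomorphism of valuation algebras yields one of the underlying semirings. No result of either paper is used here.

\section{Conclusions}

We characterized the mappings between c-semirings that keep all optimal solutions of every problem (Theorem~\ref{thm:all}) and those that keep at least one (Theorem~\ref{thm:main}), with no assumption on the mapping. The second class is in general larger than the class of homomorphisms. For surjections onto a cover-strict c-semiring the two coincide (Theorem~\ref{thm:rigid}), and among divisible targets they coincide only then (Theorem~\ref{thm:sharp}). We leave open the exact description of the non-divisible targets for which they coincide.

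\end{document}
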